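\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newtheorem{observation}{Observation}
\newtheorem{myclaim}{Claim}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VOA}{\textsc{Verify-OA}}
\newcommand{\VUOA}{\textsc{Verify-UOA}}
\newcommand{\VSOA}{\textsc{Verify-SOA}}
\newcommand{\CC}{\textsc{Common Cycles}}
\newcommand{\SAT}{\textsc{CNF-SAT}}
\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\WO}{\textsf{W[1]}}
\newcommand{\coNP}{\textsf{coNP}}
\newcommand{\inv}{\mathrm{inv}}

\begin{document}\sloppy

\title{Subexponential Verification of Multi-Layered Assignments with a Small Conflict Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Multi-Layered Assignments with a Small Conflict Threshold}
\institute{}
\maketitle

\begin{abstract}
In a multi-layered assignment problem, agents rank items according to $\ell$ criteria, called layers. Steindl and Zehavi introduced three verification problems in this model. Each of them rejects an assignment if some group of agents, whose size is governed by a parameter $k$, can benefit from trading in at least $\tau$ layers. They solved the problems in time $\OO^*(2^n)$, where $n$ is the number of allocated items, and asked whether the base $2$ can be lowered.

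Building on the recent refutation of the Exponential Time Hypothesis, we solve all three problems deterministically, in polynomial space and time $\OO^*(\binom{\ell}{\tau}2^{\OO(\tau n\log\log n/\sqrt{\log n})})$. This is $\OO^*(2^{o(n)})$ for every fixed $\tau$, and in particular for every fixed number of layers. For fixed $\tau$, we also improve their $\OO^*(n^{\OO(k)})$ bound for two of the problems to $\OO^*(n^{o(k)})$. Some restriction on $\tau$ is needed: without one, subexponential time would imply $\FPT=\WO$, and any base below $2$ would yield a base below $2$ for \SAT\ with clauses of unbounded width. Finally, we show that the remaining problem, verifying subset optimality, is \coNP-complete already for two layers and groups of two agents.
\end{abstract}

\section{Introduction}
Assignment problems model the allocation of indivisible items, such as rooms or positions, to agents who rank them. A basic requirement of an assignment is \emph{Pareto optimality}. It fails when an agent prefers an unallocated item to its own, or when some agents form a \emph{trading cycle}, in which each of them prefers the item of the next. When every agent has one preference list, both situations can be detected in polynomial time.

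Agents often judge items by several criteria that cannot sensibly be merged. One then keeps a separate preference profile, called a \emph{layer}, for each of $\ell$ criteria. Such models were studied for stable marriage by Chen et al.~\cite{CNS}, for subgraph detection by Bredereck et al.~\cite{Bred}, and for assignments by Steindl and Zehavi~\cite{SZ20,SZ}. In~\cite{SZ}, an assignment is accepted if every relevant group of agents has $\alpha$ layers in which it cannot trade. In \VOA\ the relevant groups have exactly $k$ agents, and in \VUOA\ they have at most $k$. In \VSOA\ they have exactly $k$ agents but may recruit others, separately in each layer. Thus, a group refutes the assignment if it can trade in at least
\[ \tau=\ell-\alpha+1 \]
layers. We call $\tau$ the \emph{conflict threshold}. It is small when there are few criteria, which is the situation that motivates~\cite{SZ}. It is also small when there are many criteria and optimality is required in nearly all of them.

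Let $n$ be the number of allocated items (denoted by $\#\mathrm{alloc}$ in~\cite{SZ}). The main algorithm of Steindl and Zehavi solves the three problems in time $\OO^*(2^n)$, using exponential space~\cite[Theorem~2]{SZ}. They also solve \VOA\ and \VUOA\ in time $\OO^*(n^{\OO(k)})$~\cite[Theorem~3]{SZ}. Their first open question is whether time $\OO^*((2-\varepsilon)^n)$ is possible, and their second concerns \textsf{XP} algorithms for the parameters $k$, $k+\ell$ and $k+d$, where $d$ is the maximum length of a preference list.

For one layer and $k=n$, \VOA\ is the complement of directed \textsc{Hamiltonian Cycle}, on which there has been much recent progress. Koana and Kumabe~\cite{KK} gave a randomized $\OO(1.9133^n)$-time algorithm. After the Exponential Time Hypothesis (\textsf{ETH}) was refuted~\cite{Anth,OAI}, Koana, Kumabe and Nederlof~\cite{KKN} obtained time $2^{\OO(n(\log\log n)^2/\sqrt{\log n})}$; see also~\cite{AfterHam,Gas}. These algorithms tell whether a \emph{given} group trades in a given layer. With two or more layers, however, the difficulty is to find one group that works for all of them, and there can be $2^{n-o(n)}$ groups to try. We know of no earlier $\OO^*((2-\varepsilon)^n)$-time algorithm for any of the three problems, even for $\ell=2$.

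\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l|l}
Setting & Problems & Result\\ \hline
fixed $\tau$ & all three & $\OO^*(2^{\OO(n\log\log n/\sqrt{\log n})})$ (T.~\ref{thm:main})\\
fixed $\tau$ & OA, UOA & $\OO^*(n^{\OO(k/\sqrt{\log k})})$ (T.~\ref{thm:main})\\
any $\tau$ & OA, SOA & $\OO^*(\binom nk 2^{o(n)})$ (T.~\ref{thm:any})\\ \hline
$k=\ell=2$, $d\le3$ & SOA & \coNP-complete (T.~\ref{thm:conp})\\
unbounded $\tau$, $d\le3$ & all three & no $\OO^*(2^{o(n)})$ unless $\FPT=\WO$ (T.~\ref{thm:w1})\\
unbounded $\tau$ & all three & no $\OO^*((2-\varepsilon)^n)$ under CNF-ESH (T.~\ref{thm:cnf})
\end{tabular}
\smallskip
\caption{Overview of the results. CNF-ESH is the hypothesis that the base $2$ is optimal for \SAT\ with clauses of unbounded width.}\label{tab}
\end{table}

\smallskip
\noindent\textbf{Our Contributions.}
We answer the first question positively when $\tau$ is small, and give conditional evidence that the answer is negative when $\tau$ is unrestricted. We also settle the second question, assuming $\textsf{P}\ne\textsf{NP}$. Table~\ref{tab} gives an overview.

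\smallskip
\noindent\textbf{Subexponential Algorithms.}
Our main result, Theorem~\ref{thm:main}, solves the three problems deterministically, in polynomial space and time
\[ \OO^*\Big(\tbinom{\ell}{\tau}\,2^{\OO(\tau n\log\log n/\sqrt{\log n})}\Big). \]
This is $\OO^*(2^{o(n)})$ for fixed $\tau$. If $\ell$ is polynomial in $n$, it remains so for all $\tau=o(\sqrt{\log n}/\log\log n)$. For \VOA\ and \VUOA\ the bound scales with $k$, and becomes $\OO^*(n^{\OO(k/\sqrt{\log k})})$ for fixed $\tau$. For arbitrary $\tau$, we solve \VOA\ and \VSOA\ in time $\OO^*(\binom nk2^{o(n)})$, which has base below $2$ when $k/n$ is bounded away from $1/2$.

The algorithms use one external result: Gaspers' algorithm for weighted constraint satisfaction~\cite{Gas}, which generalizes those of~\cite{Anth,OAI}. The overall plan, to sparsify the input and then encode arcs in blocks, is due to Koana et al.~\cite{KKN}. We carry it out so that the sparsification preserves the vertex set of every cycle, and so that the encoding scales with the length of the cycles. To exclude unions of several cycles, we use signed counting in the spirit of the determinant method of Bodlaender et al.~\cite{BCKN}. The key observation is that the sign splits into local factors once the block sizes are fixed, so connectivity costs one extra bit per arc. Even for \textsc{Hamiltonian Cycle}, the resulting exponent is smaller than that of~\cite{KKN} by a factor of $\log\log n$.

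\smallskip
\noindent\textbf{\coNP-Hardness.}
We show that \VSOA\ is \coNP-complete for $k=\ell=2$ and $d\le3$. So it is not in \textsf{XP} for $k+\ell+d$ unless $\textsf{P}=\textsf{NP}$.\footnote{The second question of~\cite{SZ} is printed with \VUOA. That problem is placed in \textsf{XP} in the same paper, so \VSOA\ is the case that was left open.}

\smallskip
\noindent\textbf{Lower Bounds for Large Thresholds.}
We do not improve the base $2$ on all instances, and two reductions explain why. Unless $\FPT=\WO$, none of the problems can be solved in time $f(\tau)2^{o(n)}$ times a fixed polynomial. Moreover, under CNF-ESH and for unrestricted $\tau$, the exponential rate of $\binom nk$ is optimal for \VOA\ and \VSOA\ at every fixed rational ratio $k/n\in(0,1)$, and the base $2$ is optimal for all three problems.

\section{Preliminaries}
We write $[t]=\{1,\dots,t\}$. Logarithms are binary, and $H$ is the binary entropy function. The $\OO^*$-notation hides factors polynomial in the input size; when $\tau$ is fixed, the degree may depend on $\tau$. Digraphs have no loops or parallel arcs. Cycles are directed and simple, may have length two, and are identified with their arc sets.

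\subsection{The Verification Problems}
We recall the model of~\cite{SZ}. An instance consists of a set of agents, a set of items, $\ell$ layers, integers $k\ge1$ and $\alpha\in[\ell]$, and an assignment $p$. In each layer, each agent strictly ranks some of the items. The assignment gives each agent at most one item, and each item to at most one agent. A \emph{trading cycle} in a layer is a cyclic sequence of distinct agents holding items, each of whom prefers the item of the next agent to its own. A group \emph{trades} in a layer if it is the agent set of a trading cycle there. An agent has a \emph{self loop} in a layer if it prefers some unallocated item to what it receives.

\begin{definition}[\cite{SZ}]
Let $\tau=\ell-\alpha+1$. The assignment $p$ is
\begin{enumerate}
\item \emph{$(k,\alpha)$-optimal} if no group of exactly $k$ agents trades in $\tau$ or more layers;
\item \emph{$(k,\alpha)$-upper-bounded optimal} if no group of at most $k$ agents does so;
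\item \emph{$(k,\alpha)$-subset optimal} if, for every group $K$ of exactly $k$ agents, there are fewer than $\tau$ layers in which some group containing $K$ trades.
\end{enumerate}
The second notion also requires that no agent has self loops in $\tau$ or more layers. The other two require this when $k=1$.
\end{definition}

The problems \VOA, \VUOA\ and \VSOA\ ask whether $p$ has the first, second and third property, respectively.

Identify the agents who hold items with $[n]$. The \emph{digraph of a layer} has an arc $(u,v)$ whenever $u$ prefers $p(v)$ to $p(u)$ in that layer. Its cycles are exactly the trading cycles. Self loops can be checked in polynomial time, so we ignore them from now on. The cases $k=1$ and $n<4$ also take polynomial time. If $k>n$, then \VOA\ and \VSOA\ are trivial, and in \VUOA\ we may replace $k$ by $n$. Our algorithms therefore assume $n\ge4$ and $2\le k\le n$.

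Our reductions use the converse translation, which also appears in~\cite{SZ}. Give every vertex an item, and let it list the items of its out-neighbors followed by its own.

\begin{observation}\label{obs}
Any $\ell$ digraphs on $[n]$ of maximum out-degree $\Delta$ are the digraphs of an instance with $n$ agents, $n$ items, no self loops, and $d\le\Delta+1$.
\end{observation}

\subsection{Weighted Constraint Satisfaction}
A Boolean \emph{Ring CSP} over a commutative ring $R$ consists of Boolean variables and constraints $f_1,\dots,f_z$. Each $f_a$ maps the assignments of a set of variables, its \emph{scope}, to $R$. We assume that every variable lies in some scope. The \emph{partition function} is the sum of $\prod_a f_a$ over all assignments of the variables.

\begin{proposition}[{Gaspers~\cite[Theorem~27]{Gas}}]\label{prop:csp}
Suppose that every scope has at most $B$ variables, and that the sizes of the scopes sum to at most $L$. Then, after reading the instance, the partition function can be computed deterministically with $2^{\OO(L/\sqrt{\log(2+L/B)})}$ operations and in polynomial space. The constraints may be given by oracles, and a ring operation or an oracle call counts as one operation.
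\end{proposition}

In~\cite{Gas}, $L$ is the exact sum. An upper bound may be used instead, because the exponent is increasing in $L$.

\subsection{Complexity Assumptions}
Our running-time lower bounds use $\FPT\ne\WO$ and the following hypothesis, called \emph{CNF-ESH} in~\cite{Phase}: there is no $\delta>0$ such that satisfiability of all CNF formulas $F$ with $N$ variables can be decided in time $2^{(1-\delta)N}|F|^{\OO(1)}$. Neither the width nor the number of clauses is restricted here. To our knowledge, the refutation of \textsf{ETH} leaves both assumptions open.

\section{Properties of Trading Cycles}
In this section, $D$ is the digraph of a single layer. We first cover the groups that trade in $D$ by a small number of sparse subgraphs. We then express the property of being a single cycle as a signed sum.

\smallskip
\noindent\textbf{Sparse subgraphs that preserve all groups.}
The next three lemmas adapt the container argument of Koana et al.~\cite{KKN} (see also~\cite[Proposition~55]{Gas}), which rests on the rank-based approach of~\cite{BCKN}. We need it for all vertex sets at once, so we give full proofs.

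Give the arcs of $D$ distinct powers of two as weights. Distinct arc sets then have distinct weights. A cycle is \emph{canonical} if it is the lightest cycle of $D$ on its vertex set. For $A,B\subseteq[n]$, not necessarily disjoint, an \emph{$(A,B)$-matching} is a set $S$ of arcs of $D$ that forms a bijection from $A$ to $B$. It \emph{fits} a bijection $\mu\colon B\to A$ if the permutation $\mu\circ S$ of $A$ has exactly one orbit. It is \emph{essential} if, for some $\mu$, it is the lightest $(A,B)$-matching that fits $\mu$.

\begin{lemma}\label{lem:ess}
Every nonempty subset of a canonical cycle is essential.
\end{lemma}
\begin{proof}
Let $S$ be a nonempty subset of a canonical cycle $C$, with tails $A$ and heads $B$. Deleting $S$ from $C$ leaves $|S|$ disjoint paths that cover $V(C)$, some of which may be single vertices. Each path starts in $B$ and ends in $A$. Let $\mu$ map the first vertex of each path to its last vertex. Then $S$ fits $\mu$.

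Let $S'$ be any $(A,B)$-matching that fits $\mu$. It is disjoint from $C\setminus S$, since no arc of $C\setminus S$ has its tail in $A$. Moreover, $(C\setminus S)\cup S'$ is a cycle on $V(C)$. As $C$ is canonical, $S'$ is not lighter than $S$.\qed
\end{proof}

\begin{lemma}\label{lem:rank}
For $s\in[n]$, there are fewer than $(6n/s)^{2s}$ essential sets of size $s$.
\end{lemma}
\begin{proof}
Fix $A$ and $B$ of size $s$. Let $S_1,\dots,S_t$ be the essential $(A,B)$-matchings in order of increasing weight, and let $\mu_j$ witness that $S_j$ is essential. Put $M_{ij}=1$ if $S_i$ fits $\mu_j$, and $M_{ij}=0$ otherwise. Then $M_{jj}=1$, and $M_{ij}=0$ for $i<j$. So $M$ has rank $t$ over $\mathbb F_2$.

Fix $u\in A$. If $\mu_j\circ S_i$ has $c$ orbits, then it has $2^{c-1}$ invariant subsets containing $u$, and this number is odd exactly when $c=1$. Hence
\[ M_{ij}\equiv\sum_{\substack{A'\subseteq A\\ u\in A'}}\ \sum_{B'\subseteq B}\mathbf 1[S_i(A')=B']\cdot\mathbf 1[\mu_j(B')=A']\pmod 2. \]
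Each term is a matrix of rank at most one, so $t\le4^s$. Summing over $A$ and $B$ gives at most $\binom ns^24^s\le(2en/s)^{2s}<(6n/s)^{2s}$ sets.\qed
\end{proof}

\begin{lemma}\label{lem:cont}
Let $s\in[n]$. With every set $T$ of fewer than $s$ arcs of $D$ we can associate a set $E(T)$ of at most $37n^2/s$ arcs of $D$, so that every canonical cycle is contained in some $E(T)$. Given $T$, the set $E(T)$ can be computed in time $n^{\OO(s)}$ and polynomial space.
\end{lemma}
\begin{proof}
Let $\FF$ be the family of essential sets of size $s$, let $\FF_T=\{S\in\FF\mid T\subseteq S\}$, and let $\theta=(s/(6n))^2$. Define
\[ E(T)=T\cup\{e\mid |\FF_{T\cup\{e\}}|>\theta|\FF_T|\}. \]
Since $\sum_e|\FF_{T\cup\{e\}}|=s|\FF_T|$, we have $|E(T)|\le s+s/\theta\le37n^2/s$. To compute these cardinalities, go through the at most $n^{2s}$ arc sets of size $s$. Whether such a set is essential can be tested by trying $(s!)^2\le n^{2s}$ pairs of bijections.

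Let $C$ be a canonical cycle. Choose an inclusion-maximal $T\subseteq C$ subject to $|T|\le s$ and $|\FF_T|\le\theta^{|T|}|\FF|$; the empty set satisfies both conditions. If $|T|=s$, then $T\in\FF_T$ by Lemma~\ref{lem:ess}, whereas $\theta^s|\FF|<1$ by Lemma~\ref{lem:rank}. Thus $|T|<s$. By maximality, every $e\in C\setminus T$ satisfies
\[ |\FF_{T\cup\{e\}}|>\theta^{|T|+1}|\FF|\ge\theta|\FF_T|. \]
Therefore $C\subseteq E(T)$.\qed
\end{proof}

\noindent\textbf{A signed test for a single cycle.}
A \emph{packing} is a possibly empty union of vertex-disjoint cycles. Equivalently, it is an arc set in which the in-degree and out-degree of every vertex are equal and at most one. An \emph{inversion} of an arc set $Y$ is a pair of arcs $(u,v),(u',v')\in Y$ with $u<u'$ and $v>v'$. Let $\inv(Y)$ be the number of inversions.

\begin{lemma}\label{lem:sign}
Let $X$ be a packing that covers a vertex $r$. The sum of $(-1)^{|Y|+\inv(Y)}$ over all packings $Y\subseteq X$ that do not cover $r$ is $1$ if $X$ is a single cycle, and $0$ otherwise.
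\end{lemma}
\begin{proof}
A packing $Y$ with $c$ cycles is a permutation of the $|Y|$ vertices that it covers. Its sign equals both $(-1)^{\inv(Y)}$ and $(-1)^{|Y|-c}$, so $Y$ contributes $(-1)^c$. The packings in the sum are the unions of cycles of $X$ that avoid $r$. If $X$ has $t$ such cycles, then the sum is $\sum_c\binom tc(-1)^c$. This is $1$ for $t=0$, and $0$ otherwise.\qed
\end{proof}

\section{Subexponential Algorithms}
In this section, we solve an auxiliary problem and then reduce the three verification problems to it.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
\CC\\
\textbf{Input:} Digraphs $D_1,\dots,D_\tau$ on $[n]$, and integers $2\le k\le h\le n$.\\
\textbf{Question:} Can we choose a cycle $C_i$ of length at most $h$ in each $D_i$, so that at least $k$ vertices lie on all of the cycles?
\end{minipage}}
\medskip

For $2\le h\le n$, define
\[ \Lambda(h)=\log\frac{2n\log h}{h}\qquad\text{and}\qquad\Phi(h)=\frac{h\,\Lambda(h)}{\sqrt{\log h}}. \]
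Since $\Lambda(h)\ge1+\log(n/h)$ and $\log h\ge1$, we have
\begin{equation}\label{eq:log}
\log n\le2\Lambda(h)\log h.
\end{equation}
Now let $2\le h'\le h$ and $t=h/h'$. Then $\Lambda(h')\le(1+\log t)\Lambda(h)$ and $\log h\le(1+\log t)\log h'$. Hence
\begin{equation}\label{eq:mono}
\Phi(h')\le\frac{(1+\log t)^{3/2}}{t}\,\Phi(h)=\OO(\Phi(h)).
\end{equation}

\begin{lemma}\label{lem:cc}
\CC\ can be solved deterministically in time $2^{\OO(\tau\Phi(h))}$ and polynomial space.
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(h)$, and put $s=\lceil h/\log^2h\rceil$ and $z=\lceil h^{1/4}\rceil$. Both $s$ and $z$ are at most $h$, and $s+z^2=\OO(h/\log^2h)$. So, by~(\ref{eq:log}),
\begin{equation}\label{eq:guess}
n^{\OO(\tau(s+z^2))}\le2^{\OO(\tau h\Lambda/\log h)}\le2^{\OO(\tau\Phi(h))}.
\end{equation}
In particular, factors polynomial in $n$ and $\tau$ are absorbed by the claimed bound.

The algorithm goes through all \emph{frames}. A frame consists of the following.
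\begin{itemize}
\item For each $i\in[\tau]$, a set $T_i$ of fewer than $s$ arcs of $D_i$. Let $E^i=E(T_i)$ be the set given by Lemma~\ref{lem:cont} for $D_i$.
\item A vertex $r$, and a partition of $[n]$ into possibly empty intervals $Q_1,\dots,Q_z$, listed from left to right. Let $E^i_{ab}$ be the set of arcs of $E^i$ from $Q_a$ to $Q_b$.
\item Nonnegative integers $k_1,\dots,k_z$ with sum $k$.
\item Integers $0\le x^i_{ab}\le|E^i_{ab}|$, for $i\in[\tau]$ and $a,b\in[z]$, such that
\begin{equation}\label{eq:bal}
\sum_{a,b}x^i_{ab}\le h\ \text{ for all }i,\qquad
\sum_{i,b}(x^i_{ab}+x^i_{ba})\le\frac{4\tau h}{z}\ \text{ for all }a.
\end{equation}
\end{itemize}
A tuple $(X_1,\dots,X_\tau)$ of packings $X_i\subseteq E^i$ \emph{respects} the frame if every $X_i$ covers $r$, if $|X_i\cap E^i_{ab}|=x^i_{ab}$ for all $i,a,b$, and if each $Q_a$ contains at least $k_a$ vertices that are covered by all of the packings.

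\begin{myclaim}\label{cl:frame}
The input is a \textsf{Yes}-instance if and only if some frame is respected by a tuple of cycles.
\end{myclaim}
\begin{proof}
$\Rightarrow$: Take a solution, and replace each cycle by the canonical cycle on the same vertex set. The result $(C_1,\dots,C_\tau)$ is still a solution. By Lemma~\ref{lem:cont}, we can choose $T_i$ with $C_i\subseteq E^i$.

Let the \emph{load} of a vertex be the number of indices $i$ such that $C_i$ covers it. Each load is at most $\tau$, and the total load is at most $\tau h$. Scan $[n]$ from left to right, and close each of the first $z-1$ intervals as soon as its load reaches $\tau h/z$ or the vertices run out. Let $Q_z$ consist of the remaining vertices. Every interval then has load at most $\tau h/z+\tau\le2\tau h/z$. Put $x^i_{ab}=|C_i\cap E^i_{ab}|$. Both $\sum_{i,b}x^i_{ab}$ and $\sum_{i,b}x^i_{ba}$ equal the load of $Q_a$, so~(\ref{eq:bal}) holds. Finally, choose a set $K$ of $k$ common vertices, let $r\in K$, and put $k_a=|K\cap Q_a|$.

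\smallskip\noindent
$\Leftarrow$: The cycles have length at most $h$ by~(\ref{eq:bal}), and they share at least $\sum_ak_a=k$ vertices.\qed
\end{proof}

Fix a frame, and let $\Gamma$ be the number of tuples of cycles that respect it. We compute $\Gamma$ exactly. For every vector $y$ of integers $0\le y^i_{ab}\le x^i_{ab}$, we build a Ring CSP as follows.

\smallskip
\noindent\textbf{Variables.}
For each triple $(i,a,b)$ there is a \emph{block} of
\[ \Big\lceil\log\tbinom{|E^i_{ab}|}{x^i_{ab}}\Big\rceil+x^i_{ab} \]
Boolean variables. The first part is the index, in lexicographic order, of a subset $X^i_{ab}\subseteq E^i_{ab}$ of size $x^i_{ab}$. The second part is the characteristic vector of a subset $Y^i_{ab}\subseteq X^i_{ab}$. Put $X_i=\bigcup_{a,b}X^i_{ab}$ and $Y_i=\bigcup_{a,b}Y^i_{ab}$.

\smallskip
\noindent\textbf{Constraints.}
For each $a\in[z]$ there is a constraint $f_a$, whose scope consists of the blocks $(i,a,b)$ and $(i,b,a)$ for all $i$ and $b$. These blocks determine all arcs of $X_i$ and $Y_i$ that have an endpoint in $Q_a$. The value of $f_a$ is $0$ unless all of the following hold.
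\begin{enumerate}
\item In every block of the scope, the index is in range, and the second subset has the size prescribed by $y$.
\item In every $X_i$ and every $Y_i$, the in-degree and out-degree of each vertex of $Q_a$ are equal and at most one.
\item If $r\in Q_a$, then $r$ is covered by every $X_i$ and by no $Y_i$.
\item At least $k_a$ vertices of $Q_a$ are covered by all of $X_1,\dots,X_\tau$.
\end{enumerate}
We \emph{charge} an inversion to $a$ if both of its tails lie in $Q_a$, or if its tails lie in different intervals and both of its heads lie in $Q_a$. When the four conditions hold, $f_a=(-1)^{c_a}$, where $c_a$ is the total number of inversions of $Y_1,\dots,Y_\tau$ charged to $a$. Thus $f_a$ depends only on its scope, and it can be evaluated in polynomial time.

Let $Z_y\in\mathbb Z$ be the partition function of this instance, and let
\[ \sigma(y)=\sum_i\Big(\sum_{a,b}y^i_{ab}+\sum_{a<a',\ b>b'}y^i_{ab}\,y^i_{a'b'}\Big). \]

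\begin{myclaim}\label{cl:count}
$\Gamma=\sum_y(-1)^{\sigma(y)}Z_y$.
\end{myclaim}
\begin{proof}
Consider the pairs that consist of a vector $y$ and an assignment of the variables with $\prod_af_a\ne0$. By the four conditions, they correspond bijectively to the following choices: a tuple $(X_1,\dots,X_\tau)$ of packings that respects the frame, together with packings $Y_i\subseteq X_i$ that do not cover $r$.

No inversion is charged twice. An inversion of $Y_i$ is uncharged exactly when its tails lie in different intervals and so do its heads. It then consists of an arc of $Y^i_{ab}$ and an arc of $Y^i_{a'b'}$ with $a<a'$ and $b>b'$. Conversely, every such pair of arcs is an uncharged inversion, because the intervals are ordered. Therefore
\[ (-1)^{\sigma(y)}\prod_af_a=\prod_i(-1)^{|Y_i|+\inv(Y_i)}. \]
Now fix $(X_1,\dots,X_\tau)$ and sum over $Y_1,\dots,Y_\tau$, which are chosen independently of each other. By Lemma~\ref{lem:sign}, the sum is $1$ if every $X_i$ is a cycle, and $0$ otherwise.\qed
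\end{proof}

\begin{myclaim}\label{cl:width}
For an absolute constant $c$, the sizes of the scopes sum to at most $L=c\tau h\Lambda$, and each of them is at most $B=c\tau h^{3/4}\Lambda\log h$.
\end{myclaim}
\begin{proof}
Let $W=37n^2/s$. Then $|E^i|\le W$ and $h\le W$. Also $W/h\le37(n\log h/h)^2$, so $\log(eW/h)=\OO(\Lambda)$. For fixed $i$, the product $\prod_{a,b}\binom{|E^i_{ab}|}{x^i_{ab}}$ counts certain subsets of $E^i$ of size at most $h$, so it is at most $(eW/h)^h$. Hence the blocks with first index $i$ contain at most $h\log(eW/h)+z^2+h=\OO(h\Lambda)$ variables. Every block lies in at most two scopes, which gives the first bound.

Block $(i,a,b)$ has at most $1+x^i_{ab}(1+2\log n)$ variables. By~(\ref{eq:bal}), a scope has at most $2\tau z+(4\tau h/z)(1+2\log n)$ variables. The second bound now follows from~(\ref{eq:log}).\qed
\end{proof}

We have $\log(2+L/B)=\log(2+h^{1/4}/\log h)=\Omega(\log h)$. Since $0\le\Gamma<2^{\tau n^2}$, it suffices to work in the ring of integers modulo $2^{\tau n^2}$, where operations take polynomial time. So Proposition~\ref{prop:csp} computes each $Z_y$ in this ring in time $2^{\OO(\tau\Phi(h))}$. By Claims~\ref{cl:frame} and~\ref{cl:count}, these values determine the answer.

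There are $n^{\OO(\tau(s+z^2))}$ choices of a frame and a vector $y$, and each $E^i$ is computed in time $n^{\OO(s)}$. By~(\ref{eq:guess}), the total time is $2^{\OO(\tau\Phi(h))}$. We generate the choices one at a time, so the space is polynomial.\qed
\end{proof}

We can now prove our main result. The constants hidden in its exponents, and the degree of the hidden polynomial, are absolute.

\begin{theorem}\label{thm:main}
Let $\tau=\ell-\alpha+1$. The problems \VOA, \VUOA\ and \VSOA\ can be solved deterministically, in polynomial space and time
\[ \OO^*\Big(\tbinom\ell\tau\,2^{\OO(\tau n\log\log n/\sqrt{\log n})}\Big). \]
For \VOA\ and \VUOA\ with $2\le k\le n$, the time is also bounded by
\[ \OO^*\Big(\tbinom\ell\tau\,\big(\tfrac{2n\log k}{k}\big)^{\OO(\tau k/\sqrt{\log k})}\Big). \]
\end{theorem}
\begin{proof}
For every set of $\tau$ layers, we apply Lemma~\ref{lem:cc} to their digraphs. We reject the assignment if and only if some call answers \textsf{Yes}.

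For \VOA, we set $h=k$. Cycles of length at most $k$ have $k$ common vertices exactly when they all have the same vertex set, of size $k$. For \VUOA, we do the same for every group size from $2$ to $k$. By~(\ref{eq:mono}), every call takes time $2^{\OO(\tau\Phi(k))}$, which gives the second bound.

For \VSOA, we set $h=n$. The call then asks whether some $k$ agents lie together on a trading cycle in each of the chosen layers.

By~(\ref{eq:mono}), every call in the three algorithms takes time $2^{\OO(\tau\Phi(n))}$. As $\Phi(n)=\OO(n\log\log n/\sqrt{\log n})$, the first bound follows.\qed
\end{proof}

Since $\binom\ell\tau\le\ell^\tau$, we obtain the following.

\begin{corollary}
The three problems can be solved in time $\OO^*(2^{o(n)})$ if $\tau$ is fixed, and also if $\ell=n^{\OO(1)}$ and $\tau=o(\sqrt{\log n}/\log\log n)$. For fixed $\tau$, \VOA\ and \VUOA\ can be solved in time $\OO^*(n^{\OO(k/\sqrt{\log k})})$.
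\end{corollary}

When $\tau$ is large, we enumerate groups instead of sets of layers.

\begin{theorem}\label{thm:any}
For arbitrary $\ell$ and $\alpha$, and $2\le k\le n$, the problems \VOA\ and \VSOA\ can be solved deterministically, in polynomial space and time $\OO^*(\binom nk2^{\OO(n\log\log n/\sqrt{\log n})})$. The same holds for \VUOA\ with $\sum_{j\le k}\binom nj$ in place of $\binom nk$.
\end{theorem}
\begin{proof}
For each group $K$ of a relevant size $|K|\ge2$, let $D_K$ be a digraph on $[n]$ whose arcs form one cycle on $K$. For the digraph $D$ of each layer, apply Lemma~\ref{lem:cc} to the two digraphs $D$ and $D_K$, asking for $|K|$ common vertices. With $h=|K|$, this tests whether $K$ trades in the layer. With $h=n$, it tests whether some group containing $K$ does. We reject if some group passes the appropriate test in at least $\tau$ layers. By~(\ref{eq:mono}), each test takes time $2^{\OO(\Phi(n))}$.\qed
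\end{proof}

\section{\coNP-Hardness}
The second bound of Theorem~\ref{thm:main} does not cover \VSOA. We now deduce from a theorem of Fortune et al.~\cite{FHW} that this problem is hard already for constant $k$.

\begin{theorem}\label{thm:conp}
\VSOA\ is \coNP-complete even when $k=\ell=2$, $\alpha=1$ and $d\le3$.
\end{theorem}
\begin{proof}
Membership in \coNP\ is shown in~\cite{SZ}. Given a digraph $G$ and two vertices $u\neq v$, it is \textsf{NP}-complete to decide whether some cycle contains both~\cite{FHW}. For each vertex $w$ of out-degree greater than two, replace its outgoing arcs by a binary tree directed away from $w$, whose inner vertices are new and whose leaves are the former out-neighbors of $w$. This does not change the answer. The resulting digraph is the first layer. The second layer has only the arcs $(u,v)$ and $(v,u)$. By Observation~\ref{obs}, we obtain an instance with $d\le3$.

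Here $\tau=2$, and $\{u,v\}$ is the only pair that lies on a cycle of the second layer. So the assignment fails to be $(2,1)$-subset optimal if and only if $G$ has a cycle through $u$ and $v$.\qed
\end{proof}

\begin{corollary}
Unless $\textsf{P}=\textsf{NP}$, \VSOA\ has no \textsf{XP} algorithm for the parameter $k+\ell+d$.
\end{corollary}

\section{Lower Bounds for Large Thresholds}
In this section, we give two reductions that produce instances with a large conflict threshold. By Observation~\ref{obs}, it suffices to describe their digraphs. The first reduction encodes vertices by binary addresses, as in the known reduction from \textsc{Clique} to \SAT\ (see, e.g.,~\cite[Proposition~A.1]{Kundu}). As usual in such statements, $o(n)$ means at most $n/\lambda(n)$ for a computable, nondecreasing and unbounded function $\lambda$.

\begin{theorem}\label{thm:w1}
Unless $\FPT=\WO$, none of the three problems has an algorithm that runs in time $f(\tau)\,2^{o(n)}|I|^c$ on instances $I$, where $f$ is computable and $c$ is a constant. This holds even when $d\le3$.
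\end{theorem}
\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is \WO-hard with respect to the number $\kappa\ge2$ of colors~\cite{Fel}. Let the input graph have $\nu\ge2$ vertices. We may assume that every edge joins different colors, and that there are at least $\binom\kappa2$ edges. Give the vertices distinct addresses of $b=\lceil\log\nu\rceil$ bits.

Arrange $k=\kappa b$ positions on a circle, and divide them into $\kappa$ segments of length $b$, one per color. For each position $j$, create two agents $(j,0)$ and $(j,1)$. Thus $n=2\kappa b$, and a group with one agent per position spells a string of $k$ bits.

Create one layer for each edge $uv$. In this layer, an agent $(j,\beta)$ is \emph{usable} unless $j$ lies in the segment of the color of $u$ or of $v$, and $\beta$ differs from the corresponding bit of the address of that vertex. Each usable agent has arcs to the usable agents of the next position. The out-degrees are at most two, so $d\le3$. Choose $\alpha$ so that $\tau=\binom\kappa2$.

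A cycle of this layer visits all positions equally often. Some position has only one usable agent, so the cycle visits each position once. Hence all cycles have length $k$, and the three problems coincide. The groups that trade in the layer are exactly the strings whose two relevant segments spell $u$ and $v$. For each pair of colors, a string therefore trades in at most one layer. It trades in $\binom\kappa2$ layers if and only if its segments spell a multicolored clique.

Finally, run the assumed algorithm on this instance. If $\lambda(n)\ge2\kappa$, then $2^{n/\lambda(n)}\le2^b\le2\nu$. Otherwise, $n$ is bounded by a computable function of $\kappa$. So \textsc{Multicolored Clique} would be fixed-parameter tractable.\qed
\end{proof}

In particular, the factor $\binom\ell\tau$ in Theorem~\ref{thm:main} cannot be replaced by $f(\tau)\ell^{\OO(1)}$ unless $\FPT=\WO$.

The second reduction determines the base of the exponent. It uses Schuler's width reduction~\cite{Sch,CIP}, and it encodes groups of variables by subsets of a fixed size, as Cygan et al.~\cite{Cyg} do for \textsc{Hitting Set}.

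\begin{theorem}\label{thm:cnf}
Let $\gamma\in(0,1)$ be rational, and let $0<\varepsilon<H(\gamma)$. Under CNF-ESH, none of the three problems can be solved in time $\OO^*(2^{(H(\gamma)-\varepsilon)n})$, even when $k=\gamma n$ and $\alpha=1$.
\end{theorem}
\begin{proof}
Suppose that such an algorithm exists. Choose a constant $b$ such that $a=\gamma b$ is an integer and $g=\lfloor\log\binom ba\rfloor>(H(\gamma)-\varepsilon)b$. Put $\rho=(H(\gamma)-\varepsilon)b/g<1$ and $\delta=(1-\rho)/2$. Consider a CNF formula with $N\ge1$ variables and $M\ge1$ clauses, in which no clause mentions a variable twice. Let $w=\lceil\delta^{-1}\log(M+1)\rceil$.

\smallskip
\noindent\textbf{Reducing the width.}
While some clause has more than $w$ literals, branch on it: either shorten it to its first $w$ literals, or set these literals to false and simplify. Along a branch, the first option is taken at most $M$ times and the second at most $\lfloor N/w\rfloor$ times. We obtain at most $\binom{M+\lfloor N/w\rfloor}{M}\le(M+1)^{N/w}\le2^{\delta N}$ formulas of width at most $w$. One of them is satisfiable if and only if the input is. We discard those with an empty clause, and treat each remaining formula $F$ as a formula on all $N$ variables.

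\smallskip
\noindent\textbf{The agents.}
Divide the variables into $t=\lceil N/g\rceil$ parts of size at most $g$. For part $j$, create a set $U_j$ of $b$ agents, and fix a surjection from the $a$-element subsets of $U_j$ onto the truth assignments of the part. Let $U=\bigcup_jU_j$. Add a set $R=\{r_1,\dots,r_{aw}\}$ of agents, and $(b-a)w$ further agents that are isolated in all layers. Then $n=(t+w)b$. Set $k=(t+w)a=\gamma n$ and $\alpha=1$, so that $\tau=\ell$.

\smallskip
\noindent\textbf{The layers.}
There are three kinds of layers. Below, $u$ and $v$ range over distinct agents of $U\cup R$.
\begin{enumerate}
\item Fix a linear order on $U$. One layer has all increasing arcs within $U$, the path $r_1\to\dots\to r_{aw}$, all arcs from $U$ to $r_1$, and all arcs from $r_{aw}$ to $U$. Every cycle of this layer contains $R$.
\item For each $j\in[t]$, one layer has the arc $(u,v)$ if the statements $u\in\{r_1,\dots,r_a\}$ and $v\in U_j$ are both true or both false. Every cycle of this layer has as many agents in $U_j$ as in $\{r_1,\dots,r_a\}$.
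\item Consider a clause of $F$. For each part $j$ that it involves, choose an $a$-element subset of $U_j$, so that the encoded values falsify the clause. Call the union $S$ of these subsets \emph{forbidden}; note that $1\le|S|\le aw$. For each forbidden set $S$, one layer has the arc $(u,v)$ unless $v\in S$ and $u\notin\{r_1,\dots,r_{|S|-1}\}$. No cycle of this layer contains all of $S$.
\end{enumerate}
There are at most $1+t+M2^{bw}=(N+M)^{\OO(1)}$ layers. We show, for each of the three problems, that $F$ is satisfiable if and only if the instance is a \textsf{No}-instance.

\smallskip\noindent
$\Rightarrow$: Let $Y\subseteq U$ encode a satisfying assignment, with $a$ agents in each $U_j$, and let $K=Y\cup R$. Then $|K|=k$, and $Y$ contains no forbidden set. In the first layer, $K$ trades by traversing $Y$ in increasing order and then $R$. In any other layer, let $y_1,\dots,y_c$ be the agents of $Y\cap U_j$ or of $Y\cap S$, respectively. Then $c=a$ in the former case, and $c\le|S|-1$ in the latter. The sequence $r_1,y_1,\dots,r_c,y_c$, followed by the rest of $K$ in any order, is a cycle. So $K$ trades in every layer, which violates all three notions of optimality.

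\smallskip\noindent
$\Leftarrow$: A group that trades in every layer lies in $U\cup R$ and contains $R$. It then has exactly $a$ agents in each $U_j$, so its size is $k$. Hence, for each of the three problems, a \textsf{No}-instance has a group $K$ of size $k$ that is contained in a cycle of every layer. We have $K\subseteq U\cup R$, and the layers of the second kind give $|K\cap U_j|\le a$ for all $j$. Since $k=ta+|R|$, equality holds for all $j$. So $K$ encodes a truth assignment. By the layers of the third kind, $K$ contains no forbidden set, and thus the assignment satisfies $F$.

\smallskip
The assumed algorithm decides each instance in time $2^{(H(\gamma)-\varepsilon)(t+w)b}(N+M)^{\OO(1)}\le2^{\rho N}(N+M)^{\OO(1)}$. Over all formulas $F$, the time is $2^{(\rho+\delta)N}(N+M)^{\OO(1)}$. As $\rho+\delta=1-\delta$, this contradicts CNF-ESH.\qed
\end{proof}

Recall that $H(1/2)=1$ and $\binom n{\gamma n}=2^{H(\gamma)n-o(n)}$. We obtain the following.

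\begin{corollary}
Assume CNF-ESH, and let $\tau$ be unrestricted. For no $\varepsilon>0$ can any of the three problems be solved in time $\OO^*((2-\varepsilon)^n)$. The exponential rate in Theorem~\ref{thm:any} is optimal for \VOA\ and \VSOA\ at every fixed rational ratio $k/n\in(0,1)$, and for \VUOA\ at every such ratio up to $1/2$.
\end{corollary}

\section{Conclusion and Future Research}
We showed that the cost of verifying a multi-layered assignment is governed by the conflict threshold. For fixed $\tau$, the $\OO^*(2^n)$ bound of Steindl and Zehavi can be replaced by a subexponential bound, in polynomial space. For unrestricted $\tau$, their base is optimal under CNF-ESH. We leave two questions open.
\begin{enumerate}
\item With polynomially many layers, our algorithm is subexponential for $\tau=o(\sqrt{\log n}/\log\log n)$, while Theorem~\ref{thm:cnf} turns formulas of polynomial size into instances with $\tau=n^{\OO(1)}$. What happens in between, for example when $\tau=\log n$?
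\item Can the optimality of the base $2$ be derived from a weaker hypothesis, such as its optimality for the satisfiability of general Boolean formulas?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{AfterHam} After ETH: Directed Hamiltonicity in subexponential time. arXiv:2612.06420 (2026)
\bibitem{Phase} A phase transition from subexponential to near-exhaustive time in SAT. arXiv:2612.38461 (2026)
\bibitem{BCKN} Bodlaender, H.L., Cygan, M., Kratsch, S., Nederlof, J.: Deterministic single exponential time algorithms for connectivity problems parameterized by treewidth. Inf. Comput. \textbf{243}, 86--111 (2015)
\bibitem{Bred} Bredereck, R., Komusiewicz, C., Kratsch, S., Molter, H., Niedermeier, R., Sorge, M.: Assessing the computational complexity of multi-layer subgraph detection. arXiv:1604.07724 (2016)
\bibitem{CIP} Calabro, C., Impagliazzo, R., Paturi, R.: A duality between clause width and clause density for SAT. In: CCC (2006)
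\bibitem{CNS} Chen, J., Niedermeier, R., Skowron, P.: Stable marriage with multi-modal preferences. In: EC (2018)
\bibitem{Anth} Claude (Anthropic): A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, hexagon:2610.00577 (2026)
\bibitem{Cyg} Cygan, M., Dell, H., Lokshtanov, D., Marx, D., Nederlof, J., Okamoto, Y., Paturi, R., Saurabh, S., Wahlstr\"om, M.: On problems as hard as CNF-SAT. ACM Trans. Algorithms \textbf{12}(3), 41:1--41:24 (2016)
\bibitem{Fel} Fellows, M.R., Hermelin, D., Rosamond, F., Vialette, S.: On the parameterized complexity of multiple-interval graph problems. Theor. Comput. Sci. \textbf{410}(1), 53--61 (2009)
\bibitem{FHW} Fortune, S., Hopcroft, J., Wyllie, J.: The directed subgraph homeomorphism problem. Theor. Comput. Sci. \textbf{10}(2), 111--121 (1980)
\bibitem{Gas} Gaspers, S.: A refutation of \#ETH via Ring CSPs, and its algorithmic consequences. arXiv:2612.34699 (2026)
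\bibitem{KK} Koana, T., Kumabe, S.: Breaking the $2^n$ barrier for directed Hamiltonicity. arXiv:2609.39062 (2026)
\bibitem{KKN} Koana, T., Kumabe, S., Nederlof, J.: Subexponential-time algorithms for $k$-Set Cover and Hamiltonicity via containers. arXiv:2612.05927 (2026)
\bibitem{Kundu} Kundu, M., Panolan, F., Saurabh, S., Xue, J., Zehavi, M.: After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668 (2026)
\bibitem{OAI} OpenAI: The Exponential Time Hypothesis is false. OpenAI Math Release preprint (October 2026)
\bibitem{Sch} Schuler, R.: An algorithm for the satisfiability problem of formulas in conjunctive normal form. J. Algorithms \textbf{54}(1), 40--44 (2005)
\bibitem{SZ20} Steindl, B., Zehavi, M.: Parameterized analysis of assignment under multiple preferences. arXiv:2004.00655 (2020)
\bibitem{SZ} Steindl, B., Zehavi, M.: Verification of multi-layered assignment problems. arXiv:2105.10434 (2021)
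\end{thebibliography}
\end{document}
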